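# Sparsified Gradient Methods When the Nodes Disagree: Critical Learning Rates and Tight Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original analysis of TopK SGD, by Alistarh et al., bounds only the *average* of the nodes' gradients. It adds an assumption on cancellation between nodes, motivated by an example in which two opposite components crowd out a useful one for a single step. We ask whether that example can be made to last. It can, even when every local loss is smooth.

If local gradients grow at most linearly, learning rates $t^{-\theta}$ have critical exponent $0$ for strongly convex objectives, $1/3$ for convex objectives, and $1/2$ for non-convex objectives. In the last case we characterize all non-increasing schedules that work, and $1/\sqrt t$ is not among them. We also prove matching complexity bounds. With smooth local losses and exact gradients, sending $K$ of $n$ components costs $\Theta((n/K)\varepsilon^{-4})$ steps to reach an $\varepsilon$-stationary point. At condition number $\kappa$, it costs $\Theta((n/K)\kappa^{3/2}\log(1/\varepsilon))$ steps when all local gradients vanish at the optimum.

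## 1 Introduction

In data-parallel stochastic gradient descent (SGD), $P$ nodes minimize $f=\frac1P\sum_p f_p$ over $\mathbb R^n$, where $f_p$ is the loss on the data of node $p$. TopK SGD saves bandwidth by having each node send only the $K$ largest components of its update. The remaining components are stored and added to the next update.

Alistarh et al. [1] proved convergence of this method with no bound on any individual node's gradient. They bound the average gradient, and assume that the sum of the local top-$K$ vectors is close to the top-$K$ vector of the sum. To argue that this assumption is needed, they take $K=1$ and two nodes with gradients $(-1001,500)$ and $(1001,500)$. Both nodes send the first component, and the model stays where it is.

This example delays the algorithm by only two steps. On the third, the stored second component reaches $1500$ and is sent. Can cancellation between nodes defeat error accumulation permanently? If it can, how small must the learning rate be to prevent this?

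**Contribution.** We answer both questions. If the local losses are smooth, disagreement between nodes can grow linearly with distance. We show that it can then sustain itself: disagreement creates sparsification error, and the error carries the model to places where the nodes disagree more.

- **Learning rates.** For non-convex objectives, a non-increasing schedule with $\sum_t\alpha_t=\infty$ guarantees convergence if and only if $\liminf_t \alpha_t\sum_{k<t}\alpha_k=0$. For convex objectives, $t^{-\theta}$ works for $\theta>1/3$ and can fail for $\theta<1/3$. With no restriction on the growth of local gradients, no such schedule works in the non-convex case.
- **Non-convex complexity.** Let $f$ be $L$-smooth with initial gap $\Delta$, and let $Z(r)$ bound the local gradients within distance $r$ of the start. Sparsification costs $\frac nK L\Delta\, Z(\Delta/\varepsilon)/\varepsilon^{3}$ steps. This is tight for every growth function $Z$, up to constants inside and outside $Z$.
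- **Strongly convex complexity.** With $H$-smooth local losses, the largest safe constant learning rate is $\Theta(K/(nH\sqrt\kappa))$. The factor $\sqrt\kappa$ does not occur for quadratic objectives.

All lower bounds concern the TopK operator itself, use exact gradients, and need at most four nodes.

**Related Work.** Error accumulation goes back to Seide et al. [2], and was analyzed on a single node in [3, 4, 5]. Multi-node analyses that avoid the assumption of [1] impose bounded local gradients [6], bounded dissimilarity [8, 9], or convex local losses [7, 10]. Without noise they give $O(\varepsilon^{-3})$ steps in the non-convex case. When the local losses are strongly convex and share a minimizer, they give $O((n/K)\kappa\log(1/\varepsilon))$ steps. We show that the first rate is tight for TopK, and that both rates fail under smoothness alone.

**Other Algorithms.** EF21 [11] and its momentum variant [12] remove the dependence on dissimilarity by compressing differences. Sketched SGD [13] removes it through linearity. Our lower bounds show that the gap between EF21 and TopK SGD lies in the algorithms, and is wider than the earlier upper bounds suggest.

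**Lower Bounds.** The divergence example in [7] is for TopK *without* error accumulation. The tight analyses in [14, 15] take a worst case over a class of compressors. We know of no earlier determination of the critical schedules, or of the exponents $\varepsilon^{-4}$ and $\kappa^{3/2}$.

**Analytic Techniques.** Our upper bounds use the auxiliary sequence of [1, 3] and potentials in the style of [5, 10]. The main new work is in the constructions. Fitting a function to a prescribed run is a known lower-bound technique [16, 17]. The drift along a valley in our convex examples is a deterministic relative of the noise-driven drift in [18].

## 2 Preliminaries

**Background and Assumptions.** Norms are Euclidean. Throughout, $f$ is bounded below and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Using fresh randomness at each step, node $p$ computes $\tilde G^p(x)$ with mean $\nabla f_p(x)$. The average $\tilde G=\frac1P\sum_p\tilde G^p$ satisfies
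$$\mathbf E\|\tilde G(x)-\nabla f(x)\|^2\le\sigma^2. \tag{1}$$
This follows, with $\sigma=M$, from the hypothesis used in [1]:
$$\mathbf E\|\tilde G(x)\|^2\le M^2. \tag{2}$$
A problem is *noiseless* if $\tilde G^p=\nabla f_p$.

If the nodes are independent and all $f_p$ are equal, (2) already bounds the local second moments. Our subject is partitioned data, where only the average is unbiased for $\nabla f$. The proofs in [1] use no more than that.

Learning rates $\alpha_0\ge\alpha_1\ge\dots>0$ are deterministic, and $A_t=\sum_{k<t}\alpha_k$. For $1\le K<n$, put
$$N=\frac nK,\qquad \gamma=\sqrt{1-1/N},\qquad \Gamma=\frac{\gamma}{1-\gamma}=\gamma(1+\gamma)N .$$
Thus $\Gamma\le2\gamma N$ always, and $\Gamma\ge N$ when $N\ge2$.

## 3 The TopK SGD Algorithm

**Algorithm Description.** The operator $\mathsf{TopK}$ keeps the $K$ entries of largest magnitude, breaking ties by a fixed order of the indices. Starting from a model $v_0$ and memories $\mu_0^p=0$, step $t\ge0$ computes
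$$\mathrm{acc}_t^p=\mu_t^p+\alpha_t\tilde G^p_t(v_t),\qquad \mu_{t+1}^p=\mathrm{acc}_t^p-\mathsf{TopK}(\mathrm{acc}_t^p),$$
$$v_{t+1}=v_t-\frac1P\sum_p\mathsf{TopK}(\mathrm{acc}_t^p).$$

**Analysis Preliminaries.** Let $x_0=v_0$ and $x_{t+1}=x_t-\alpha_t\tilde G_t(v_t)$. Define $e_t,g_t\ge0$ by
$$e_t^2=\frac1P\sum_p\|\mu_t^p\|^2,\qquad g_t^2=\frac1P\sum_p\|\tilde G_t^p(v_t)\|^2 .$$
By induction $v_t-x_t=\frac1P\sum_p\mu_t^p$, so $\|v_t-x_t\|\le e_t$. Since $\|z-\mathsf{TopK}(z)\|\le\gamma\|z\|$,
$$e_{t+1}\le\gamma(e_t+\alpha_tg_t),\qquad e_{t+1}^2\le\gamma e_t^2+(1-\gamma)\Gamma^2\alpha_t^2g_t^2. \tag{3}$$
The second inequality follows from the first by convexity, because $\gamma=(1-\gamma)\Gamma$.

### 3.1 Removing the Analytic Assumption

Assumption 1 of [1] asks for a constant $\xi$ such that, at every step,
$$\Big\|\mathsf{TopK}\Big(\tfrac1P\sum_p \mathrm{acc}^p_t\Big)-\tfrac1P\sum_p\mathsf{TopK}(\mathrm{acc}^p_t)\Big\|\le\xi\|\alpha_t\tilde G_t(v_t)\|.$$
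This is a condition on the run. We drop it, and describe the problem by the growth of its local gradients.

**Definition 1.** A problem has *linear growth* if, for all $x$,
$$\frac1P\sum_p\mathbf E\|\tilde G^p(x)\|^2\le B^2+H^2\|x-x^\circ\|^2. \tag{4}$$
The reference point $x^\circ$ is a minimizer $x^*$ in Section 4, and $v_0$ in Section 5. A non-decreasing function $Z$ is an *envelope* if $\|\tilde G^p(x)\|\le Z(\|x-v_0\|)$ almost surely, for all $p$ and $x$.

Smooth local losses with bounded variance have linear growth. Every finite dataset with continuously differentiable losses has a finite envelope.

All proofs are in the appendices.

## 4 Analysis in the Convex Case

In this section $f$ is convex with a minimizer $x^*$, and (4) holds. The local losses need not be convex. When $f$ is $c$-strongly convex, we write $\kappa=L/c$.

**Technical Preliminaries.** Define
$$D_t=\langle\nabla f(v_t),v_t-x^*\rangle,\qquad \Phi_t=\|x_t-x^*\|^2+\frac{4L\alpha_t}{1-\gamma}e_t^2 ,$$
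and let $\mathbf E_t$ denote expectation given the past.

**Lemma 1.** If $\alpha_t\le1/(2L)$, then
$$\mathbf E_t\Phi_{t+1}\le\Phi_t-\alpha_tD_t-2L\alpha_te_t^2+\alpha_t^2\sigma^2+4L\Gamma^2\alpha_t^3\big(B^2+H^2\|v_t-x^*\|^2\big).$$

**Constant Learning Rates.** The next two theorems locate the largest safe learning rate.

**Theorem 1.** Let $f$ be $c$-strongly convex, let $H\ge c$, and use a constant rate $\alpha\le\min\{\frac1{2L},\frac1{3\Gamma H\sqrt\kappa}\}$. Then $\mathbf E\|v_t-x^*\|^2\le4U_t$, where
$$U_t=\Big(1-\frac{\alpha c}4\Big)^t\|v_0-x^*\|^2+\frac{4\alpha\sigma^2}{c}+16\kappa\Gamma^2\alpha^2B^2 .$$

Let $\mathcal F$ be the class of noiseless problems in which $f$ is $c$-strongly convex and $L$-smooth, each $f_p$ is $H$-smooth, and $\nabla f_p(x^*)=0$ for all $p$. These problems have $B=\sigma=0$.

**Theorem 2.** Let $n>2K$, $\kappa\ge66$ and $H\ge6L$. For every constant rate $\alpha\ge\frac{400}{\Gamma H\sqrt\kappa}$, there is a three-node problem in $\mathcal F$ and a start $v_0\ne x^*$ such that
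$$\|v_t-x^*\|\ge0.9\,\|v_0-x^*\|\quad\text{for all }t.$$

The objective in this example is a cone-shaped valley with its minimum at the tip. The nodes' messages make the model oscillate across the valley. The slanted walls then push it away from the tip, exactly balancing the pull of strong convexity.

**Corollary 1.** Let $n,K,\kappa,H$ be as in Theorem 2, and let $\varepsilon\le1/2$. With the best constant learning rate for $\mathcal F$, the worst-case number of steps needed to reach $\|v_t-x^*\|^2\le\varepsilon\|v_0-x^*\|^2$ is
$$\Theta\Big(\frac nK\cdot\frac HL\cdot\kappa^{3/2}\log\frac1\varepsilon\Big).$$

**Decreasing Learning Rates.** Without strong convexity, the push along the valley can outpace the decay of the learning rate.

**Theorem 3.** Let $\alpha_t=\alpha_0(t+1)^{-\theta}$ with $0<\theta\le1$.

(a) If $\theta>1/3$, or if $f$ is strongly convex, then $\liminf_t\mathbf Ef(v_t)=f(x^*)$.

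(b) If $\theta<1/3$ and $n\ge K+2$, there is a noiseless four-node problem, with $f$ convex and smooth and with (2) and (4) satisfied, on which $f(v_t)\ge f(x^*)+1$ for all $t$.

## 5 Analysis for the Non-Convex Case

Let $f(v_0)-\inf f\le\Delta$. Let $F_T$ be the event that $\|\nabla f(v_t)\|\ge\varepsilon$ for all $t\le T$.

**Theorem 4.** Let $Z$ be an envelope and let $R>0$. For a constant rate
$$\alpha\le\min\Big\{\frac1{2L},\ \frac{\varepsilon^2}{8L\sigma^2},\ \frac{\varepsilon}{4L\Gamma Z(R)}\Big\},$$
we have
$$\Pr[F_T]\le\frac{8\Delta}{\alpha\varepsilon^2T}+\frac{10\Delta}{\varepsilon R}.$$

Take $R=40\Delta/\varepsilon$ and the largest admissible $\alpha$. The algorithm then succeeds with probability at least $1/2$, and surely in the noiseless case, within
$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{\Gamma L\Delta\,Z(40\Delta/\varepsilon)}{\varepsilon^3}\Big) \tag{5}$$
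steps. The first two terms are the usual bound for SGD. The third cannot be improved.

**Theorem 5.** Let $\varepsilon^2\le L\Delta/27$, and fix any non-increasing schedule. In each case below, there is a noiseless two-node problem with $f$ being $L$-smooth, initial gap at most $\Delta$, and $\|\nabla f\|\le\varepsilon$ everywhere, such that $\|\nabla f(v_t)\|=\varepsilon$ for all $t\le T$.

(a) The problem has a prescribed envelope $Z$ with $Z(0)\ge4\varepsilon$, and
$$T\le\frac{\Gamma L\Delta\,Z(\Delta/(6\varepsilon))}{120\,\varepsilon^3}.$$

(b) For prescribed $B,H\ge0$, not both zero, the local losses are $(L+H)$-smooth with envelope $Z(r)=\varepsilon+B+Hr$, and
$$T\le\frac{\Gamma L\Delta}{60\,\varepsilon^3}\Big(B+\frac{H\Delta}{3\varepsilon}\Big).$$

The construction starts from the example of [1]. The opposite components occupy the channel, so the useful components are sent only after they have grown large. The model therefore moves in long jumps. Between consecutive landing points, the objective has room to climb back to its previous height. The algorithm always sees a downhill slope, but long jumps bring no descent.

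The case $H=0$ shows that the known $\varepsilon^{-3}$ rate for bounded local gradients is tight. Combining (5) with part (b), applied to $B/2$ and $H/2$, gives the complexity under smoothness alone.

**Corollary 2.** Let $n\ge2K$, $H\ge2L$, $B\ge2\varepsilon$ and $\varepsilon^2\le L\Delta/27$. Consider noiseless problems with $H$-smooth local losses and $\|\nabla f_p(v_0)\|\le B$. With the best non-increasing schedule for this class, the worst-case number of steps needed to reach $\|\nabla f(v_t)\|<\varepsilon$ is
$$\Theta\Big(\frac nK\Big(\frac{L\Delta B}{\varepsilon^3}+\frac{LH\Delta^2}{\varepsilon^4}\Big)\Big).$$

Finally, we determine which schedules converge in the limit.

**Theorem 6.** Fix $1\le K<n$ and a non-increasing schedule with $A_t\to\infty$.

(a) If $\liminf_t\alpha_tA_t=0$, then $\liminf_t\mathbf E\|\nabla f(v_t)\|^2=0$ on every problem satisfying (2) and (4).

(b) Otherwise, there is a noiseless two-node problem with smooth local losses, satisfying (2) and (4), on which $\|\nabla f(v_t)\|=1$ for all $t$.

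(c) For every such schedule, there is a noiseless two-node problem with continuously differentiable local losses, satisfying (2), on which $\|\nabla f(v_t)\|=1$ for all $t$.

For $\alpha_t\propto(t+1)^{-\theta}$ with $\theta\le1$, the condition in (a) holds exactly when $\theta>1/2$.

## 6 Discussion

**The Analytic Assumption.** Theorem 6(c) confirms, for partitioned data, the claim of [1] that some additional assumption is necessary. Part (b) shows that smoothness of the local losses does not replace it. Both parts hold even when $K=n-1$.

**Parallel Speedup.** With bounded local gradients, sparsification affects only a lower-order term of (5). With $Z(r)=B+Hr$, the coefficient of $\varepsilon^{-4}$ becomes $L\Delta(\sigma^2+\Gamma H\Delta)$. Adding nodes can reduce $\sigma^2$, but cannot reduce the second term, since duplicating the nodes leaves our runs unchanged.

**Comparison with SGD Variants.** On the class in Corollary 2, EF21 with TopK takes $O(\varepsilon^{-2})$ steps. On $\mathcal F$ with $H=O(L)$, its complexity is linear in $\kappa$ up to logarithms [11]. TopK SGD needs $\varepsilon^{-4}$ and $\kappa^{3/2}$.

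**Quadratic Objectives.** Linearizing at the optimum would miss the factor $\sqrt\kappa$. Take a problem in $\mathcal F$ with $f(x)=\frac12x^\top Qx$, and let $\alpha\le\min\{1/L,1/(4\Gamma H)\}$. Then
$$x_{t+1}=(I-\alpha Q)x_t-\alpha Q(v_t-x_t).$$
Write $|\cdot|$ for the $\ell_2$ norm over a finite time horizon. Young's convolution inequality in each eigendirection gives $|x|\le\|v_0\|/\sqrt{\alpha c}+|e|$. Inequality (3) gives $|e|\le\Gamma\alpha H|v|\le|v|/4$. Hence $\sum_t\|v_t\|^2\le4\|v_0\|^2/(\alpha c)$, with no $\sqrt\kappa$ in the learning rate.

**Limitations.** Monotonicity of the schedule is essential. Following each step with $\lceil N\rceil-1$ steps of rate zero empties all memories and simulates uncompressed SGD. As in [17], our hard instances depend on the schedule, so randomized schedules are not covered. The local losses in Theorem 3(b) have linear growth but are not uniformly smooth, and we leave the convex borderline $\theta=1/3$ open.

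## 7 Conclusions

Error accumulation repairs any single cancellation between nodes. It does not always repair cancellation that grows as the model moves. For smooth local losses, this effect raises the complexity of TopK SGD from $\varepsilon^{-3}$ to $\varepsilon^{-4}$ and from $\kappa$ to $\kappa^{3/2}$. It also places the standard $1/\sqrt t$ schedule just outside the set of safe learning rates.

## A Analysis for the Convex Case

### A.1 Upper Bounds

**Proof of Lemma 1.** Write $\alpha=\alpha_t$ and $\nabla=\nabla f(v_t)$. By (1),
$$\mathbf E_t\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\alpha D_t+2\alpha\|\nabla\|e_t+\alpha^2\|\nabla\|^2+\alpha^2\sigma^2 .$$
Co-coercivity gives $\|\nabla\|^2\le LD_t$. Therefore $2\alpha\|\nabla\|e_t\le\alpha D_t/2+2L\alpha e_t^2$ and $\alpha^2\|\nabla\|^2\le\alpha D_t/2$.

By (3) and $\alpha_{t+1}\le\alpha$, the second term of $\Phi$ increases by at most $-4L\alpha e_t^2+4L\Gamma^2\alpha^3g_t^2$. Add the two bounds and apply (4). ∎

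**Proof of Theorem 1.** We have
$$D_t\ge c\|v_t-x^*\|^2,\qquad 4L\Gamma^2\alpha^2H^2\le\frac c2,\qquad \|v_t-x^*\|^2\ge\tfrac12\|x_t-x^*\|^2-e_t^2 .$$
Lemma 1 then yields
$$\mathbf E_t\Phi_{t+1}\le\Phi_t-\frac{\alpha c}4\|x_t-x^*\|^2-\frac32L\alpha e_t^2+\alpha^2\sigma^2+4L\Gamma^2\alpha^3B^2 .$$
Since $\alpha c\le\min\{\frac12,\frac1{3\Gamma}\}\le\frac1{1+\Gamma}=1-\gamma$, the two negative terms sum to at most $-\frac{\alpha c}4\Phi_t$. Iterating gives $\mathbf E\|x_t-x^*\|^2\le\mathbf E\Phi_t\le U_t$.

We show by induction that $\mathbf Ee_t^2\le U_t$, which implies $\mathbf E\|v_t-x^*\|^2\le4U_t$. The case $t=0$ is trivial. Using (3), (4) and $\Gamma\alpha H\le1/3$,
$$\mathbf Ee_{t+1}^2\le\gamma U_t+(1-\gamma)\Big(\frac1{16}+\frac49\Big)U_t\le\Big(1-\frac{1-\gamma}4\Big)U_t\le U_{t+1}.\qquad∎$$

**Proof of Theorem 3(a).** By (4), all second moments are finite at each finite time. We apply Lemma 1 for large $t$, and let $C$ denote constants independent of $t$.

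If $f$ is strongly convex, the term containing $H^2$ is eventually at most $\alpha_tD_t/2$. Hence
$$\mathbf E\Phi_{t+1}\le\mathbf E\Phi_t-\tfrac12\alpha_t\mathbf ED_t+C\alpha_t^2 .$$
For general convex $f$, use $\|v_t-x^*\|^2\le2\Phi_t+2e_t^2$. The resulting multiple of $e_t^2$ is eventually absorbed by $-2L\alpha_te_t^2$, so
$$\mathbf E\Phi_{t+1}\le(1+C\alpha_t^3)\mathbf E\Phi_t-\alpha_t\mathbf ED_t+C\alpha_t^2 .$$
When $\theta>1/3$, the products $\prod_{k\le t}(1+C\alpha_k^3)$ are bounded, and we divide by them.

In both cases, telescoping gives $\sum_{t<T}\alpha_t\mathbf ED_t=O(1+\sum_{t<T}\alpha_t^2)=o(A_T)$. The claim follows from $D_t\ge f(v_t)-f(x^*)\ge0$. ∎

### A.2 Lower Bounds

**Proof of Theorem 2.** Suppose first that $\alpha\ge2/L$. Give every node the loss $\frac L2\|x\|^2$ and start on a coordinate axis. The algorithm is then gradient descent, and $|1-\alpha L|\ge1$. From now on, assume $\alpha<2/L$.

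*Parameters.* Set $\varphi=(\kappa-2)^{-1/2}\le1/8$ and
$$m=\min\Big\{\Big\lfloor\frac{n-1}{2K}\Big\rfloor,\Big\lceil\frac2{\alpha L}\Big\rceil-1\Big\},\quad d=mK,\quad w=\frac{2\varphi}{\sqrt d},\quad b=\frac{6w}{m\alpha},\quad \beta=b\sqrt d .$$
Then $m\ge1$ and $m\alpha L<2$. The first entry of the minimum is at least $N/4\ge\Gamma/8$, and the second is at least $1/(\alpha L)$. Since $\varphi\sqrt\kappa\le1.02$,
$$4\beta=\frac{48\varphi}{m\alpha}\le\max\Big\{\frac{384\varphi}{\Gamma\alpha},\ 48\varphi L\Big\}\le H. \tag{6}$$

We use coordinates $(s,u,y)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. On any remaining coordinates, every node has loss $\frac c2\|\cdot\|^2$, and the model stays at zero.

*The valley.* Let $\mathcal C=\{(s,u):\|u\|\le\varphi s\}$ and
$$V(s,u)=\frac c2\big(s^2+\|u\|^2\big)+\frac{L-c}2\,\mathrm{dist}\big((s,u),\mathcal C\big)^2 .$$
This function is $c$-strongly convex, $L$-smooth, and minimized at the origin. At $s=1$ and $\|u\|=2\varphi$, the gradient of $\frac12\mathrm{dist}^2$ is $(-\varphi^2,u/2)/(1+\varphi^2)$. Also $(L-c)/(1+\varphi^2)=c/\varphi^2=L-2c$. Hence
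$$\nabla V(1,u)=(0,\ Lu/2)\qquad\text{whenever }\|u\|=2\varphi. \tag{7}$$

*The nodes.* Let $q'(z)=\beta\max\{-\frac12,\min\{z,\frac12\}\}$. With $\bar u=\langle u,\mathbf 1\rangle/\sqrt d$, put
$$h(s,u)=q(s+\bar u)-q(s-\bar u).$$
The linear forms $s\pm\bar u$ have orthogonal gradients of squared norm $2$, so $h$ is $2\beta$-smooth. Its gradient vanishes at the origin, and equals $(0,b\mathbf 1)$ when $s=1$ and $\|u\|\le1/2$. Define
$$f_1=h(s,u)+h(s,y),\qquad f_2=-h(s,u)+\tfrac{3c}2\|y\|^2,\qquad f_3=-h(s,y)+3V(s,u).$$
The average is $V+\frac c2\|y\|^2$. By (6) and $H\ge6L$, each $f_p$ is $H$-smooth. The problem therefore lies in $\mathcal F$, with $x^*=0$.

*The run.* Start from $s=1$ and $u=y=-w\mathbf 1$. As long as
$$s=1,\qquad |u_i|=w,\qquad |y_i|\le w\quad\text{for all }i, \tag{8}$$
equation (7) gives
$$\nabla f_1=(0,\ b\mathbf 1,\ b\mathbf 1),\qquad\nabla f_2=(0,\ -b\mathbf 1,\ 3cy),\qquad\nabla f_3=(0,\ \tfrac32Lu,\ -b\mathbf 1).$$

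Split $u$ and $y$ into groups of $K$ coordinates, $I_1,\dots,I_m$ and $J_1,\dots,J_m$, placed in this order for tie-breaking. We claim that (8) always holds and that the nodes send groups cyclically:

- node 1 sends $I_1,\dots,I_m,J_1,\dots,J_m$;
- node 2 sends $I_1,\dots,I_m$;
- node 3 sends $J_1,\dots,J_m$.

Number the steps so that step $k$ produces $v_k$, and assume the claim before step $k$. Each transmitted entry is $\pm\alpha b$ times the number of steps for which it has accumulated. Since $m\alpha b/3=2w$, the iterates so far behave as follows.

- A coordinate in $I_j$ equals $-w$ for the first $m+j$ iterates. It then alternates between $w$ and $-w$, holding each value for $m$ iterates.
- A coordinate in $J_j$ equals $-w$ for $j$ iterates, $-w+2wj/m$ for $m$ iterates, and $-w$ for $m$ iterates. It then alternates in the same way.

Thus (8) holds at $v_{k-1}$. Moreover, the sum of any coordinate of $u$ or $y$ over $v_0,\dots,v_{k-1}$ has magnitude at most $w\min\{k,2m\}$. At step $k$, the $u$-entries of node 3's accumulator and the $y$-entries of node 2's accumulator therefore have magnitude at most
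$$\tfrac32L\alpha w\min\{k,2m\}\le\frac{m\alpha L}2\,\alpha b\min\{k,m\}<\alpha b\min\{k,m\}.$$

At nodes 2 and 3, the next group in the cycle has entries of magnitude exactly $\alpha b\min\{k,m\}$. No other group in the cycle has larger entries, and the next group wins any tie, so it is sent. Node 1 has equal constant gradients on all its groups and also continues its cycle. This proves the claim.

Hence $\|v_t\|\ge1$ for all $t$, whereas $\|v_0\|^2=1+8\varphi^2\le9/8$. ∎

**Proof of Corollary 1.** Theorem 1 with $\alpha=1/(3\Gamma H\sqrt\kappa)$ gives the upper bound. By Theorem 2, a rate that succeeds on all of $\mathcal F$ satisfies $\alpha<400/(\Gamma H\sqrt\kappa)$, which also gives $\alpha c<1/2$.

Give every node the loss $\frac c2\|x\|^2$ and start on an axis. Then $v_t=(1-\alpha c)^tv_0$, so $\Omega(\log(1/\varepsilon)/(\alpha c))$ steps are needed. ∎

**Proof of Theorem 3(b).** Let $\nu=1/\theta-3>0$. Put $\ell(s)=(1+s)^{-\nu}$ for $s\ge0$ and $\ell(s)=1-\nu s$ for $s<0$. Let $\psi$ vanish on $(-\infty,1]$, with $\psi'(z)=\min\{z-1,1\}$ for $z\ge1$.

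On coordinates $(s,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^K$, leaving any others unused, define
$$f=\psi(\ell(s)+u)+\psi(\ell(s)-u).$$
Both $\ell$ and $\psi$ are convex with bounded Lipschitz derivatives, and $\psi$ is non-decreasing. So $f$ is convex and smooth, with bounded gradient. Its minimum is $f(0)=0$.

Consider the points $v_t=(s_t,3(-1)^t,0)$, where $s_0=0$ and $s_{t+1}=s_t-\alpha_t\ell'(s_t)$. At these points $f(v_t)\ge\psi(3)>1$ and $\nabla f(v_t)=(\ell'(s_t),(-1)^t,0)$. By convexity of $z\mapsto z^{2+\nu}$,
$$(1+s_{t+1})^{2+\nu}\ge(1+s_t)^{2+\nu}+2\nu\alpha_t .$$
Since $A_t\ge\alpha_0t^{1-\theta}$ and $(1-\theta)/(2+\nu)=\theta$, this gives $1/\alpha_t=O(1+s_t)$.

Fix $J>24+4\alpha_0$. Prescribe the four vectors $\alpha_t\nabla f_p(v_t)$ to be
$$\big(0,\ (4\alpha_t-24)(-1)^t,\ J\mathbf 1\big),\qquad(0,\ 0,\ -J\mathbf 1),\qquad\big(0,\ 24(-1)^t,\ 0\big),\qquad\big(4\alpha_t\ell'(s_t),\ 0,\ 0\big).$$
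Their average is $\alpha_t\nabla f(v_t)$. The $u$-entry of node 1's accumulator is an alternating sum of magnitude at most $24+4\alpha_0$, so node 1 always sends its $y$-part. The other nodes send their whole vectors. The resulting update takes $v_t$ to $v_{t+1}$.

It remains to realize these gradients. The points $v_t$ are distinct and tend to infinity, so they are the centers of disjoint balls of radii $r_t\le1$. Fix a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$. Let $\zeta_{p,t}$ be the prescribed gradient of node $p$ minus $\nabla f(v_t)$, and set
$$f_p(x)=f(x)+\sum_t\langle\zeta_{p,t},x-v_t\rangle\,\chi\big((x-v_t)/r_t\big).$$
These losses average to $f$ and have the prescribed gradients. On the $t$-th ball their gradients are $O(1/\alpha_t)=O(1+\|x\|)$, which gives (4). ∎

## B Analysis for the Non-Convex Case

**Setup.** Translate so that $v_0=0$. Smoothness and the inequality $-2\langle z,z'\rangle\le\|z-z'\|^2-\|z'\|^2$ give
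$$\mathbf E_tf(x_{t+1})\le f(x_t)-\frac{\alpha_t}2\|\nabla f(v_t)\|^2+\frac{\alpha_tL^2}2e_t^2+\frac{L\alpha_t^2}2\mathbf E_t\|\tilde G_t(v_t)\|^2. \tag{9}$$

### B.1 Upper Bounds

**Proof of Theorem 4.** Since $\|\nabla f(0)\|^2\le2L\Delta$, the event $F_T$ is empty unless $\varepsilon^2\le2L\Delta$. Assume this inequality.

Let $\tau$ be the first time at which $\|\nabla f(v_t)\|<\varepsilon$ or $\|v_t\|>R$. For $t\le\tau$, (3) gives $e_t\le\Gamma\alpha Z(R)\le\varepsilon/(4L)$. For $t<\tau$, (9) and (1) then give
$$\mathbf E_tf(x_{t+1})-f(x_t)\le-\frac\alpha4\|\nabla f(v_t)\|^2+\frac{\alpha\varepsilon^2}{32}+\frac{\alpha\varepsilon^2}{16}\le-\frac\alpha8\|\nabla f(v_t)\|^2 .$$
Summing up to $\min\{\tau,t\}$ and letting $t\to\infty$, we get $\mathbf E\sum_{t<\tau}\alpha\|\nabla f(v_t)\|^2\le8\Delta$. Therefore
$$\mathbf E\tau\le\frac{8\Delta}{\alpha\varepsilon^2},\qquad \mathbf E\sum_{t<\tau}\alpha\|\nabla f(v_t)\|\le\frac{8\Delta}\varepsilon .$$

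The stopped martingale $\alpha\sum_{t<\tau}(\tilde G_t(v_t)-\nabla f(v_t))$ has second moment at most $\alpha^2\sigma^2\mathbf E\tau\le\Delta/L$. Using $1/L\le2\Delta/\varepsilon^2$,
$$\mathbf E\|v_\tau\|\le\frac{8\Delta}\varepsilon+\sqrt{\frac\Delta L}+\frac\varepsilon{4L}\le\frac{10\Delta}\varepsilon .$$
On $F_T$, either $\tau>T$ or $\|v_\tau\|>R$. Apply Markov's inequality to each event. ∎

**Proof of Theorem 6(a).** The hypothesis implies $\alpha_t\to0$. Constants below may depend on the problem and the schedule, but not on time.

By (2), $(\mathbf E\|x_t\|^2)^{1/2}\le MA_t$ and $\|\nabla f\|\le M$. Hence $\mathbf Ef(x_t)-\inf f=O(A_t)$. Let $\bar e_t=(\mathbf Ee_t^2)^{1/2}$. By (3) and (4),
$$\bar e_{t+1}\le\gamma\bar e_t+\alpha_t(B+HMA_t+H\bar e_t).$$
For large $t$ this is at most $\gamma'\bar e_t+C\alpha_tA_t$, where $\gamma'=(1+\gamma)/2<1$. In particular, $\bar e_t=O(A_t)$.

Take a large $t$ with $\lambda:=\alpha_tA_t\le1/4$. Let $t'$ be the first time with $A_{t'}\ge A_t/\sqrt\lambda$, and put $W=A_{t'}-A_t\ge A_t/(2\sqrt\lambda)$. For $t\le k<t'$ we have $\alpha_kA_k\le\sqrt\lambda$, so
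$$\bar e_k=O\big((\gamma')^{k-t}A_t+\sqrt\lambda\big).$$
Summing (9) over this window,
$$\frac1W\sum_{k=t}^{t'-1}\alpha_k\mathbf E\|\nabla f(v_k)\|^2=O\Big(\frac{A_t}W+\frac{\alpha_tA_t^2}W+\lambda+\alpha_t\Big)=O(\sqrt\lambda).$$
There are arbitrarily large $t$ with $\lambda$ arbitrarily small, which proves the claim. ∎

### B.2 The Construction

Let $m=\max\{1,\lfloor N/2\rfloor\}$ and $d=n-mK\ge1$. Write $x=(y,z)\in\mathbb R^{mK}\times\mathbb R^d$, and set
$$\bar y=\frac{\langle y,\mathbf 1\rangle}{\sqrt{mK}},\qquad s=\frac{\langle z,\mathbf 1\rangle}{\sqrt d},\qquad a=\frac\varepsilon{\sqrt d},\qquad\delta=\frac{4a}L .$$
The two local losses are
$$f_{1,2}(y,z)=f(z)\pm\omega(s)\,\chi(\bar y).$$
Here $\omega$ and $\chi$ are continuously differentiable, $\omega$ is non-negative and non-decreasing on $[0,\infty)$, $\chi(0)=0$, and $\chi'(0)=1$.

The *reference run* is the run from the origin with the linear function $f=-\varepsilon s$. When $y=0$, the local gradients equal $\pm\omega(s)/\sqrt{mK}$ on each $y$-coordinate and $-a$ on each $z$-coordinate. By induction, the two accumulators have equal $z$-parts and opposite $y$-parts. The nodes therefore select the same indices, and $y$ remains zero.

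When $z_i$ is selected at step $t$, it jumps forward to $aA_{t+1}$. The length of this *jump* is the magnitude of its accumulator entry. In particular, the value $s_t$ of $s$ at $v_t$ is non-negative and non-decreasing. Call a jump *short* if its length is less than $\delta$.

**Lemma 2.** Every jump at step $t$ has length at least $\alpha_t\omega(s_t)/\sqrt{mK}$. If $t\ge m-1$, it also has length at least $m\alpha_t\omega(s_{t-m+1})/\sqrt{mK}$.

*Proof.* All $y$-entries of the accumulator satisfy the first bound. At least $K$ of the $mK$ coordinates of $y$ were not selected during the previous $m-1$ steps. These satisfy the second bound, because $\alpha_t$ is non-increasing and $\omega(s_t)$ is non-decreasing.

If a $z$-coordinate is selected, then among any $K$ coordinates of $y$ at least one is not. The selected entry is at least as large as that one. ∎

**Lemma 3.** Consider the first $T$ steps of the reference run, where $T=\infty$ is allowed if $A_t\to\infty$. Suppose that the short jumps have total length $S<\infty$. Then there is an $L$-smooth $f$ with
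$$\|\nabla f\|\le\varepsilon,\qquad f(0)-\inf f\le aS+\varepsilon^2/L,$$
on which the algorithm follows the reference run, with $\|\nabla f(v_t)\|=\varepsilon$ for all $t\le T$.

*Proof.* We take $f(z)=\sum_i\phi_i(z_i)$ with $\phi_i(0)=0$. The values visited by $z_i$ have no finite accumulation point. Cut every gap of length at least $\delta$ between consecutive visited values into intervals with lengths in $[\delta,2\delta)$. If there is a last visited value, cut the half-line beyond it into intervals of length $\delta$.

On each of these intervals $I$, let $\phi_i'$ rise linearly from $-a$ to $a$ at the midpoint, and then fall linearly back to $-a$. Everywhere else, let $\phi_i'=-a$.

Then $|\phi_i'|\le a$, and the slopes of $\phi_i'$ have magnitude at most $4a/\delta=L$. Across each $I$, the function $\phi_i$ returns to its starting value, and dips below it by $a|I|/8\le a^2/L$. On $[0,\infty)$, net descent therefore occurs only along short jumps, at slope $a$. Summing over $i$ gives the bound on $f(0)-\inf f$.

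Finally, $\phi_i'=-a$ at every visited value. All gradients seen by the algorithm thus agree with those of the reference run. ∎

### B.3 Lower Bounds

**Proof of Theorem 5.** Let $\rho=m\sqrt{d/(mK)}=\sqrt{m(N-m)}$. We first check that $\rho\ge\Gamma/5$.

- If $N<2$, then $\rho=\sqrt{N-1}$ and $\Gamma\le2\sqrt{N(N-1)}\le2\sqrt2\,\rho$.
- If $N\ge2$, then $N/4\le m\le N/2$, so $\rho\ge\sqrt3N/4\ge\Gamma/5$.

Also, any $m$ consecutive steps contain at most $d$ jumps, since either $m=1$ or $mK\le d$.

Put $s^\circ=\Delta/(3\varepsilon)$. Suppose that $\omega(s^\circ)>0$ and
$$T\le\frac{\Gamma L\Delta\,\omega(s^\circ)}{60\,\varepsilon^3}. \tag{10}$$
Let $\alpha^\circ=4\varepsilon/(L\rho\,\omega(s^\circ))$, so that $\varepsilon^2\alpha^\circ T\le\Delta/3$. Let $t_0\ge1$ be the first time with $s_t\ge s^\circ$, and let $t_1$ be the first time with $\alpha_t<\alpha^\circ$. Either may be infinite.

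By Lemma 2, no jump at a step $t$ with $t_0+m-1\le t<t_1$ is short. The other steps before $T$ contribute to $aS$ as follows.

1. Jumps at steps $t\le t_0-2$ have total length at most $\sqrt d\,s^\circ$. They contribute at most $\varepsilon s^\circ=\Delta/3$.
2. The next $m$ steps contain at most $d$ jumps. They contribute at most $ad\delta=4\varepsilon^2/L$.
3. From step $t_1$ on, the first jumps of the $d$ coordinates contribute at most $4\varepsilon^2/L$. The later jumps of each coordinate have total length at most $a\alpha^\circ T$. Together these later jumps contribute at most $\varepsilon^2\alpha^\circ T\le\Delta/3$.

Lemma 3 now gives the required $f$, with gap at most $2\Delta/3+9\varepsilon^2/L\le\Delta$. It remains to choose $\omega$ and $\chi$.

For (a), let $\omega$ be smooth and non-decreasing, zero on $(-\infty,s^\circ/2]$, and equal to $Z(s^\circ/2)/2$ on $[s^\circ,\infty)$. Let $\chi(\bar y)=\lambda\sin(\bar y/\lambda)$, with $\lambda>0$ so small that $\lambda\sup\omega'\le\varepsilon$. Since $s\le\|x\|$,
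$$\|\nabla f_p(x)\|\le2\varepsilon+\omega(s)\le Z(\|x\|).$$

For (b), let $\omega(s)=B+Hs$ and $\chi(\bar y)=\bar y$. The function $(B+Hs)\bar y$ is $H$-smooth, and its gradient has norm at most $B+H\|x\|$.

In each case, (10) is the stated bound on $T$. ∎

**Proof of Theorem 6(b) and (c).** Take $\varepsilon=1$ and $\chi(\bar y)=\bar y$. By Lemma 3, it suffices to choose $\omega$ and $L$ so that the reference run has finitely many short jumps.

Suppose that $z_i$ makes a short jump at step $t$. Before the jump, $z_i>aA_{t+1}-\delta$, and the other coordinates of $z$ are non-negative. For large $t$, this gives
$$s_t>\frac{A_{t+1}-4/L}d\ge\frac{A_t}{2d}.$$
The first bound of Lemma 2 then forces
$$\alpha_t\,\omega\Big(\frac{A_t}{2d}\Big)<\frac4L\sqrt{\frac{mK}d}. \tag{11}$$

For (b), take $\omega(s)=s$, and choose $L$ so large that $8\sqrt{mKd}/L<\liminf_t\alpha_tA_t$. Then (11) fails for all large $t$. The local losses $f\pm s\bar y$ are $(L+1)$-smooth, so (4) holds.

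For (c), take $L=1$. Since $A_t$ increases to infinity, there is a smooth, positive, increasing $\omega$ with $\alpha_t\,\omega(A_t/(2d))\to\infty$. Again (11) fails for all large $t$.

In both cases $\|\nabla f\|\le1$, so (2) holds with $M=1$. ∎
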